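# Limits of Noise-Tolerant Testing of Low-Dimensional Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier on Gaussian space is a linear $k$-junta if it depends on only $k$ linear features of its input. For classifiers of surface area at most $s$, this property can be tested to accuracy $\varepsilon$ with $\mathrm{poly}(k,s,1/\varepsilon)$ queries. The noise-tolerant tester of De, Mossel and Neeman uses $k^{\mathrm{poly}(s/\varepsilon)}$ queries, and they suggested that the dependence on $s$ can be made polynomial. We show that no tolerant tester is polynomial in $k$ and $s$. Telling $0.01$-close classifiers from $0.49$-far ones takes $k^{\Omega(\log k/\log\log k)}$ adaptive queries, already for $s=O(\sqrt k)$. With a gap of $k^{-1/4}$ and $s=O(k)$, the task takes $2^{\Omega(k)}$ adaptive queries. Non-adaptive testers need $\binom{k+s}{k}^{\Omega(1)}$ queries at a constant gap, so for them the form $k^{\mathrm{poly}(s)}$ cannot be avoided. The hard classifiers are noisy signs of Gaussian random fields.

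## 1 Introduction

**Low-dimensional classifiers:** A large model may compute a function of only a few directions of its input, in which case it can be compressed. We would like to detect this from a few evaluations of the model. Formally, $g:\mathbb R^n\to\{-1,1\}$ is a *linear $k$-junta* if $g(x)$ depends only on the projection of $x$ onto some $k$-dimensional subspace. De et al. (2019) test this property under the Gaussian measure with $\mathrm{poly}(k,s,1/\varepsilon)$ queries, independently of $n$. Here $s$ bounds the Gaussian surface area of the decision boundary. Without such a bound, even a function of one direction can look random to any finite number of queries.

**Noise tolerance:** A trained model will at best be close to a junta. A *tolerant* tester (Parnas et al., 2006) accepts functions within distance $c_\ell$ of the class and rejects those at distance at least $c_u=c_\ell+\varepsilon$. De et al. (2021, Theorem 1.2) construct such a tester for all $0<c_\ell<c_u<1/2$. It is non-adaptive and makes $k^{\mathrm{poly}(s/\varepsilon)}$ queries.

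**The cost of tolerance:** The first tester is polynomial in all parameters, while the second is exponential in $s$. De et al. (2021) point out this contrast and write that "presumably, one can achieve a polynomial dependence on $s$". To our knowledge, the only lower bounds so far are inherited from the noiseless problem: $s^{\Omega(1)}$ for non-adaptive testers and $\Omega(\log s)$ for adaptive ones (De et al., 2019). We show that tolerance has a superpolynomial cost.

**Contributions:**

- We reduce lower bounds for this problem to the construction of frequency distributions with nearly equal characteristic functions (Subsection 2.1).
- We show that adaptive testers need $(2k\varepsilon^4)^{\Omega(1/\varepsilon^4)}$ queries for $k^{-1/4}\le\varepsilon\le 1/20$. At the lower end of this range the bound is $2^{\Omega(k)}$ (Theorem 2.7).
- We rule out $\mathrm{poly}(k,s)$ adaptive queries even for $c_\ell=0.01$ and $c_u=0.49$. The bound stays superpolynomial down to $c_\ell=k^{-o(1/\log\log k)}$ (Theorem 2.8).
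- We show that non-adaptive testers need $\binom{k+s}{k}^{\Omega(1)}$ queries at the same constant gap (Theorem 2.10).

The bounds are unconditional and allow unlimited computation.

**Notation:** The standard Gaussian measure is $\gamma$, and $X,Y\sim\gamma$ are independent. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\gamma)$. For vectors we write $x\cdot y$ and $|x|$. We put $\mathrm{dist}(f,g)=(1-\langle f,g\rangle)/2$, which for Boolean functions is the probability of disagreement. The projection onto a subspace $F$ is $P_F$. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ stand for universal positive constants. "Large" means larger than a universal constant.

### 1.1 Paper organization

Section 2 defines the problem, and Subsection 2.1 introduces the random classifiers used throughout. Subsections 2.2 and 2.3 treat adaptive testers, and Subsection 2.4 treats non-adaptive ones. The proofs are in the appendices.

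## 2 Tolerant Testing of Linear Juntas

Let $D=g^{-1}(1)$, and let $D_r$ be the set of points within distance $r$ of $D$. The surface area of $g$ is $\Gamma(g)=\liminf_{r\to0}\gamma(D_r\setminus D)/r$.

**Definition 2.1 (Tolerant tester).** A $(k,s,c_\ell,c_u)$-tester is a randomized algorithm that queries a measurable $f:\mathbb R^n\to\{-1,1\}$. With probability at least $2/3$,

1. it accepts if $\mathrm{dist}(f,g)\le c_\ell$ for some linear $k$-junta $g$ with $\Gamma(g)\le s$;
2. it rejects if $\mathrm{dist}(f,g)\ge c_u$ for every linear $k$-junta $g$.

It is *non-adaptive* if it chooses all queries before seeing any answer.

In the second case we do not restrict the surface area of $g$. Every tester in the sense of De et al. (2021) is therefore a tester in our sense. Our lower bounds apply to their problem, and also to its relaxations with a larger surface area in the second case.

To show that a function is far from all juntas, we average it over the directions that a junta ignores. Put

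$$X_F=P_FX+(I-P_F)Y,\qquad A_Ff(X)=\mathbb E[f(X_F)\mid X],\qquad \mathrm{cor}_k(f)=\sup_{\dim F=k}\|A_Ff\|.$$

The operator $A_F$ is an orthogonal projection, and $\|A_Ff\|^2=\mathbb E f(X)f(X_F)$. Every linear $k$-junta $g$ satisfies $\langle f,g\rangle\le\mathrm{cor}_k(f)$.

**Literature review of junta testing:** The closest works are De et al. (2019, 2021). Their tolerant tester is also used as a subroutine for other geometric classes, recently by Nadimpalli (2026).

A parallel literature studies juntas on the Boolean cube, where the relevant directions must be coordinates. There the non-adaptive complexity at a constant gap is $2^{\widetilde\Theta(\sqrt k)}$ (Pallavoor et al., 2020; Chen et al., 2024; Nadimpalli & Patel, 2024). Chen & Patel (2023) prove an adaptive lower bound of $k^{\Omega(\log(1/\varepsilon))}$. These results do not apply directly here, since a function far from all coordinate juntas can be a linear $1$-junta.

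### 2.1 Random classifiers

**Definition 2.2 (Random soft classifier).** Let $\mu$ be a distribution of *frequencies* $\xi\in\mathbb R^n$ with all moments finite. Its *kernel* is $K(h)=\mathbb E_\mu\cos(\xi\cdot h)$. Let $G$ be the centered Gaussian field with $\mathbb E\,G(x)G(x')=K(x-x')$. For a noise level $\eta\in(0,1]$, the soft classifier of $\mu$ is

$$\psi(x)=\varphi_\eta(G(x)),\qquad \varphi_\eta(t)=\mathbb E\,\mathrm{sign}(t+\eta W),\quad W\sim\mathcal N(0,1).$$

The function $\varphi_\eta$ is $1/\eta$-Lipschitz. We use the following standard facts (Adler & Taylor, 2007). The field $G$ has a smooth version, and the suprema of its derivatives on a ball are square integrable. Also, $G(x)$ is independent of $\nabla G(x)$, and $\mathbb E|\nabla G(x)|^2=\mathbb E|\xi|^2$.

**Intuition on frequencies:** The field is a superposition of waves with frequencies drawn from $\mu$. A wave whose frequency lies in a subspace depends only on that subspace. So $\psi$ should be close to a $k$-junta when some $k$-dimensional subspace carries most of $\mu$, and far from all of them when $\mu$ has little mass near each such subspace. The next two propositions make this precise.

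**Proposition 2.3 (Close classifiers).** *Let $\mu=p\mu_1+(1-p)\mu_2$, where $\mu_1$ is supported on a $k$-dimensional subspace and $\sigma^2=\mathbb E_{\mu_1}|\xi|^2>0$. Let $K_1,K_2$ be the kernels of $\mu_1,\mu_2$. There is a random linear $k$-junta $g$, coupled with $\psi$, such that $\mathbb P(\Gamma(g)>8\sigma)\le 1/20$ and*

$$\mathbb E\langle\psi,g\rangle=\frac2\pi\arcsin\sqrt{\frac p{1+\eta^2}},\qquad \mathrm{Var}\langle\psi,g\rangle\le \mathbb E|K_1(X-Y)|+\mathbb E|K_2(X-Y)|.$$

*If $p\ge1-\eta^2$, then also $\mathbb P(\mathrm{dist}(\psi,g)\ge20\eta)\le1/20$.*

The proof is in Appendix A. Below, the *eigenvalues of $K$* are those of the integral operator on $L^2(\gamma)$ with kernel $K(x-x')$. They are non-negative and sum to $1$.

**Proposition 2.4 (Far classifiers).** *Let $k<n\le2k$, and let $T\ge k$ be a large integer with $\eta\ge1/T$ and $\mathbb E|\xi|^2\le T^4$. Suppose that for some $\zeta\ge T^{-1/2}$,*

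- *(a) $\mathbb E|K(X-X_F)|\le\zeta^2$ for every $k$-dimensional $F$;*
- *(b) the $T^6$ largest eigenvalues of $K$ sum to at most $\eta^2\zeta^2$.*

*Then $\mathbb P(\mathrm{cor}_k(\psi)\ge40\zeta)\le1/10$. Condition (b) holds whenever $T^3\sqrt{\mathbb EK(X-Y)^2}\le\eta^2\zeta^2$.*

The proof is in Appendix B. It remains to bound what a tester can see. The law of its answers is determined by the values of $K$ at the differences of its queries. Because of the noise, it can resolve these values only to a precision that is inverse polynomial in the number of queries.

**Proposition 2.5 (From kernels to queries).** *Let $n>k$. Let $v$ be a random parameter indexing frequency distributions $\mu_v^\pm$, with kernels $K_v^\pm$ and soft classifiers $\psi^\pm$ at noise level $\eta$. Suppose that*

1. *with probability at least $0.9$, some linear $k$-junta $g$ has $\Gamma(g)\le s$ and $\mathrm{dist}(\psi^+,g)<c_\ell$;*
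2. *with probability at least $0.9$, $\mathrm{cor}_k(\psi^-)<1-2c_u$;*
3. *$\mathbb E_v|K_v^+(h)-K_v^-(h)|\le\tau$ for every $h\in\mathbb R^n$.*

*Then every non-adaptive $(k,s,c_\ell,c_u)$-tester makes at least $\frac\eta2\tau^{-1/4}$ queries. If $\mu_v^-$ does not depend on $v$, the same holds for adaptive testers.*

The proof is in Appendix C. It includes the rounding of $\psi^\pm$ to deterministic Boolean functions.

### 2.2 Adaptive testers and a hidden hyperplane

We need a distribution that puts mass on a hyperplane and still resembles a Gaussian. Let $Q_M$ be the Gauss–Hermite distribution on $M$ nodes, which matches the first $2M-1$ moments of $\mathcal N(0,1)$. For a unit vector $v\in\mathbb R^m$, let $\nu_v$ be the law of

$$yv+(I-vv^\top)Z,\qquad y\sim Q_M,\ Z\sim\mathcal N(0,I_m)\text{ independent}.$$

It lives on $M$ parallel hyperplanes and matches the Gaussian moments of degree below $2M$.

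**Related work:** This hidden-direction construction is due to Diakonikolas et al. (2017), who used it for statistical query lower bounds. Diakonikolas et al. (2023) extended the analysis to singular distributions. The next proposition is a bound of their type. We give a proof because we need explicit dependence on $M$.

**Proposition 2.6.** *Let $m\ge13$ and let $v$ be uniform on the unit sphere of $\mathbb R^m$. Every continuous $\chi:\mathbb R^m\to[-1,1]$ satisfies*

$$\mathbb E_v\big|\mathbb E_{\nu_v}\chi-\mathbb E_\gamma\chi\big|\lesssim(4M/m)^{M/4}.$$

The proof is in Appendix D. For odd $M$, the hyperplane $v^\perp$ has mass at least $M^{-1/2}$. A rescaled $\nu_v$ therefore gives a classifier whose correlation with a junta is of order at least $M^{-1/4}$.

**Theorem 2.7.** *Let $k$ be large, $k^{-1/4}\le\varepsilon\le1/20$ and $s\ge C\sqrt k/\varepsilon^2$. Every adaptive $(k,s,\frac12-2\varepsilon,\frac12-\varepsilon)$-tester on $\mathbb R^{k+1}$ makes*

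$$N\gtrsim(2k\varepsilon^4)^{c/\varepsilon^4}$$

*queries. In particular, $N\ge2^{\Omega(k)}$ for $\varepsilon=k^{-1/4}$ and $s=Ck$.*

The proof is in Appendix E.

### 2.3 Adaptive testers at a constant gap

**Limitations of a single hyperplane:** For fixed $\varepsilon$, the bound of Theorem 2.7 is polynomial in $k$. The reason is that each hyperplane loses mass as we match more moments. However, almost all the mass of $Q_M$ sits on its $j\asymp\sqrt M$ central nodes. The corresponding hyperplanes form the zero set of one polynomial of degree $j$, and this zero set is a single hyperplane in the space of polynomial features. Passing to these features raises the dimension to $m^{O(\sqrt M)}$, while the hardness remains $m^{\Omega(M)}$.

**Related work:** Polynomial lifting of this kind was used to prove hardness of learning noisy halfspaces (Daniely, 2016; Diakonikolas & Kane, 2022). Those works lift the inputs. Our inputs must stay Gaussian, so we lift the frequencies. The resulting question about $\mu$ is a form of robust subspace recovery (Hardt & Moitra, 2013).

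**Theorem 2.8.** *Let $k$ be large and $s\ge C\sqrt k$. Let $\delta\le0.01$ satisfy $\log(1/\delta)\le c\log k/\log\log k$. Every adaptive $(k,s,\delta,0.49)$-tester on $\mathbb R^{k+1}$ makes at least*

$$k^{\,c\log k/(\log(1/\delta)\,\log\log k)}$$

*queries.*

The proof is in Appendix F. Taking $\delta=0.01$ gives the following.

**Corollary 2.9.** *There is no function $C(\cdot)$ for which linear $k$-juntas of surface area at most $s$ can be tolerantly tested with $(ks/\varepsilon)^{C(\varepsilon)}$ queries.*

An $N$-query tester whose queries are individually Gaussian tolerates noise of order $1/N$ for free, by a union bound (Parnas et al., 2006). Theorem 2.8 shows that a polynomial tester cannot tolerate much more than this: for $s=C\sqrt k$, it must have $\delta\le k^{-\Omega(1/\log\log k)}$.

### 2.4 Non-adaptive testers

Against a non-adaptive tester, both frequency distributions may depend on the hidden subspace. The answers may even reveal that subspace, because by then the queries have been made. We can therefore match the two distributions to each other instead of to a Gaussian. This matches order $\min(k,s)$ moments while keeping a constant gap.

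**Theorem 2.10.** *Let $k$ and $s$ be large integers. Every non-adaptive $(k,s,0.01,0.49)$-tester on $\mathbb R^{2k}$ makes*

$$N\gtrsim\binom{k+s}{k}^{c}$$

*queries. In particular, $N\ge k^{\Omega(s)}$ for $s\le\sqrt k$, and $N\ge s^{\Omega(k)}$ for $s\ge k^2$.*

The proof is in Appendix G. Together with De et al. (2021), it shows that the non-adaptive complexity at this gap is $k^{s^{\Theta(1)}}$ for large $s\le\sqrt k$. It also excludes non-adaptive bounds of the form $C(k)\,s^{O(1)}$, for any function $C(k)$.

## 3 Conclusion

We have shown that tolerant testing of linear juntas needs superpolynomially many queries, although noiseless testing needs only polynomially many. This holds for adaptive testers, at a constant gap, and in ambient dimension $k+1$. The cost becomes exponential if the gap is inverse polynomial or the tester is non-adaptive.

The exact complexity remains open. For adaptive testers at a constant gap, it lies between our quasi-polynomial bound and $k^{\mathrm{poly}(s)}$. We also do not exclude an adaptive tester with $C(k,\varepsilon)\,s^{O(1)}$ queries, although $C(k,\varepsilon)$ would have to be superpolynomial in $k$.

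## A Proof of Proposition 2.3

Write $G=\sqrt p\,G_1+\sqrt{1-p}\,G_2$, where $G_1,G_2$ are independent fields with kernels $K_1,K_2$. The field $G_1$ depends only on the projection onto the subspace supporting $\mu_1$. Hence $g=\mathrm{sign}(G_1)$, with $\mathrm{sign}(0)=1$, is a linear $k$-junta.

**Surface area:** Let $D=\{G_1\ge0\}$, and let $H$ be the supremum of $\|\nabla^2G_1\|_{\mathrm{op}}$ on the unit ball. For $r\le1$, stationarity and Taylor's theorem give

$$\begin{aligned}\mathbb E\,\gamma(D_r\setminus D)&\le\mathbb P\big(-r|\nabla G_1(0)|-r^2H\le G_1(0)<0\big)\\&\le\frac{r\,\mathbb E|\nabla G_1(0)|+r^{5/4}}{\sqrt{2\pi}}+\mathbb P(H>r^{-3/4}).\end{aligned}$$

The second step uses that $G_1(0)$ is standard normal and independent of $\nabla G_1(0)$. The last term is at most $r^{3/2}\mathbb EH^2$. By Fatou's lemma, $\mathbb E\Gamma(g)\le\sigma/\sqrt{2\pi}$. The claim follows from Markov's inequality, since $8\sqrt{2\pi}>20$.

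**Mean:** We use Sheppard's formula: the signs of two centered jointly Gaussian variables with correlation $\rho$ have expected product $\frac2\pi\arcsin\rho$. We apply it to $G(x)+\eta W$ and $G_1(x)$, whose correlation is $\sqrt{p/(1+\eta^2)}$. If $p\ge1-\eta^2$, then

$$\mathbb E\,\mathrm{dist}(\psi,g)=\frac1\pi\arcsin\sqrt{1-\frac p{1+\eta^2}}\le\frac12\sqrt{2\eta^2}\le\eta,$$

and Markov's inequality gives the last claim of the proposition.

**Variance:** The product $\psi(x)g(x)\in[-1,1]$ is a function of the standard Gaussian pair $(G_1(x),G_2(x))$. The pairs at $x$ and $x'$ have cross-covariance $\mathrm{diag}(K_1(x-x'),K_2(x-x'))$. By Gebelein's inequality (Janson, 1997), the correlation between any functions of the two pairs is at most the operator norm of this matrix. Integrating over $x$ and $x'$ gives the bound. ∎

## B Proof of Proposition 2.4

The last sentence of the proposition follows from Cauchy–Schwarz, because the squared eigenvalues sum to $\mathbb EK(X-Y)^2$. For the main claim, it suffices by Markov's inequality to show $\mathbb E\,\mathrm{cor}_k(\psi)\le4\zeta$.

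**One subspace:** By Sheppard's formula and (a),

$$\mathbb E\|A_F\psi\|^2=\mathbb E\,\frac2\pi\arcsin\frac{K(X-X_F)}{1+\eta^2}\le\zeta^2.\tag{1}$$

**A net:** Fix a $k$-dimensional subspace $F_0$. Every $k$-dimensional subspace equals $e^JF_0$ for a skew-symmetric $J$ with $\|J\|_{\mathrm{op}}\le\pi$. The projection onto $e^JF_0$ is $2$-Lipschitz in $J$.

Let $F=e^JF_0$ and $F'=e^{J'}F_0$. We differentiate $\mathbb E\psi(X)\psi(X_F)$ along the segment from $J$ to $J'$. The point $X_F$ is standard Gaussian along the whole segment, so Cauchy–Schwarz gives

$$\big|\|A_F\psi\|^2-\|A_{F'}\psi\|^2\big|\le2\sqrt{2n}\,\|J-J'\|_{\mathrm{op}}\|\nabla\psi\|.$$

A $T^{-6}$-net of these matrices gives a family $\mathcal F$ of subspaces with $\log|\mathcal F|\lesssim T^2\log T$. Since $\mathbb E\|\nabla\psi\|\le T^2/\eta\le T^3$,

$$\mathbb E\,\mathrm{cor}_k(\psi)\le\mathbb E\max_{F\in\mathcal F}\|A_F\psi\|+2T^{-5/4}.\tag{2}$$

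**Concentration:** Expand $G=\sum_i\sqrt{\lambda_i}Z_ie_i$ in $L^2(\gamma)$. Here $\lambda_1\ge\lambda_2\ge\dots$ are the eigenvalues, the $e_i$ are orthonormal, and the $Z_i$ are independent standard normals. Let $G'$ be the sum over $i>T^6$, and put $\psi'=\varphi_\eta(G')$. Condition (b) gives $\mathbb E\|\psi-\psi'\|\le\zeta$. With (1), this gives $\mathbb E\|A_F\psi'\|\le2\zeta$.

For $i>T^6$ we have $\lambda_i\le T^{-6}$. Thus $\|A_F\psi'\|$ is a Lipschitz function of $(Z_i)$ with constant $T^{-3}/\eta\le T^{-2}$. Gaussian concentration and the maximal inequality for sub-Gaussian variables (Boucheron et al., 2013) yield

$$\mathbb E\max_{F\in\mathcal F}\|A_F\psi\|\le\zeta+2\zeta+T^{-2}\sqrt{2\log|\mathcal F|}.$$

For large $T$, the last term here and the last term of (2) sum to at most $T^{-1/2}\le\zeta$. ∎

## C Proof of Proposition 2.5

**A stronger oracle:** Suppose that the query $x_i$ is answered by $y_i=G(x_i)+\eta W_i$, with independent standard normal $W_i$. Fix a deterministic algorithm making $N$ queries. An answer vector $y$ determines all the queries, and hence the matrices

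$$\Sigma_\pm=\big(K_v^\pm(x_i-x_l)\big)_{i,l\le N}+\eta^2I,\qquad \eta^2I\preceq\Sigma_\pm\preceq2NI.$$

Given $v$ and the earlier answers, the conditional law of $y_i$ is the same as if the queries had been fixed in advance. So the density $p_v^\pm(y)$ of the answers is the $\mathcal N(0,\Sigma_\pm)$ density evaluated at $y$. Moreover, $y^\top\Sigma_-^{-1}y$ is the sum of the $N$ squared standardized innovations, so it has mean $N$ under $p_v^-$. It follows that $\mathbb E_{p_v^-}|y|^2\le2N^2$.

Put $\Delta=\sum_{i,l}|K_v^+(x_i-x_l)-K_v^-(x_i-x_l)|$. This bounds the nuclear norm of $\Sigma_+-\Sigma_-$, so

$$\|\Sigma_+^{-1}-\Sigma_-^{-1}\|_{\mathrm{op}}\le\Delta/\eta^4,\qquad|\log\det\Sigma_+-\log\det\Sigma_-|\le\Delta/\eta^2.$$

Using $(1-u)_+\le|\log u|$, we get

$$\mathrm{TV}(p_v^+,p_v^-)\le\mathbb E_{p_v^-}\Big|\log\frac{p_v^+}{p_v^-}\Big|\le\mathbb E_{p_v^-}\frac{\Delta\,(|y|^2+1)}{2\eta^4}.$$

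We now average over $v$. If the algorithm is non-adaptive, then $\Delta$ does not depend on $y$, and $\mathbb E_v\Delta\le N^2\tau$. If $\mu_v^-$ does not depend on $v$, then $y\sim p_v^-$ is independent of $v$, and $\mathbb E_v\Delta\le N^2\tau$ for each fixed $y$. In both cases,

$$\mathbb E_v\mathrm{TV}(p_v^+,p_v^-)\le2N^4\tau/\eta^4.\tag{3}$$

By averaging over the random seed, the right side also bounds the distinguishing advantage of randomized algorithms.

**Rounding:** Partition $\mathbb R^n$ into cubes of side $\omega$, and let $[x]$ be the center of the cube containing $x$. Draw one independent standard normal $W_{[x]}$ per cube, and set

$$f(x)=\mathrm{sign}\big(G([x])+\eta W_{[x]}\big).$$

A query to $f$ can be simulated by at most one query to the stronger oracle, if we reuse the answer when a cube is repeated. The simulation preserves non-adaptivity.

Condition on $G$ and let $\omega\to0$. The labels of the cubes are independent with means $\psi([x])$, and every cube has Gaussian measure at most $\omega^n$. Since $\psi$ is continuous and bounded, $\langle f,g\rangle\to\langle\psi,g\rangle$ in probability for each fixed Boolean $g$. We claim that also $\mathrm{cor}_k(f)\to\mathrm{cor}_k(\psi)$ in probability. This follows from three estimates.

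- The mean of $\|A_Ff\|^2$ differs from $\|A_F\psi\|^2$ by at most $2\|\psi([\cdot])-\psi\|+\mathbb P(|X-X_F|\le\omega\sqrt n)$. This bound does not depend on $F$, and it tends to zero because $n>k$.
- Changing one label changes $\|A_Ff\|^2$ by at most four times the measure of its cube. By McDiarmid's inequality, a deviation of $t$ from the mean has probability at most $2\exp(-t^2/(8\omega^n))$. We can therefore take a union bound over an $\omega^2$-net of the projections $P_F$ in operator norm, which has size at most $(3/\omega^2)^{n^2}$.
- If $\|P_F-P_{F'}\|_{\mathrm{op}}\le\omega^2$, then $[X_F]=[X_{F'}]$ unless $|X-Y|>\omega^{-1/2}$ or $X_F$ lies within $\omega^{3/2}$ of a face of the grid. Both events have vanishing probability. Hence $\|A_Ff\|^2-\|A_{F'}f\|^2\to0$ uniformly over such pairs and over the labels.

**The tester:** By assumptions 1 and 2, as $\omega\to0$ the tester accepts the rounding of $\psi^+$ with probability at least $0.9\cdot\frac23-o(1)$. It accepts the rounding of $\psi^-$ with probability at most $0.1+0.9\cdot\frac13+o(1)$. Then (3) gives $2N^4\tau/\eta^4\ge0.2$, and so $N\ge\frac\eta2\tau^{-1/4}$. ∎

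## D Proof of Proposition 2.6

**Quadrature facts:** We use three classical properties of $Q_M$ (Szegő, 1975).

- **(Q1)** $\mathbb E_{Q_M}e^{y^2/4}\le\sqrt2$. By the error formula for Gaussian quadrature, every even moment of $Q_M$ is at most the corresponding Gaussian moment.
- **(Q2)** Consecutive nodes are at least $\pi/\sqrt{M+1/2}$ apart. This is Sturm's comparison theorem, since the nodes are the zeros of a solution of $u''+(M+\frac12-\frac{y^2}4)u=0$.
- **(Q3)** For odd $M$, the node $0$ has weight $(M-1)!!/M!!\ge M^{-1/2}$.

**Hermite expansion:** Let $H_t$ be the orthonormal Hermite polynomials, and put $a_t=\mathbb E_{Q_M}H_t$. Then $a_t=0$ for $1\le t<2M$. The inequality $|H_t(y)|\le e^{y^2/4}$ (Indritz, 1961) and (Q1) give $|a_t|\le\sqrt2$.

For $\rho<1$, define $\nu_v^\rho$ by replacing $y$ with $\rho y+\sqrt{1-\rho^2}W$, where $W$ is an independent standard normal. By Mehler's formula, its density with respect to $\gamma$ is $\sum_t\rho^ta_tH_t^v$, where $H_t^v(x)=H_t(v\cdot x)$. The series converges in $L^2(\gamma)$. Let $\chi_t$ be the Hermite component of $\chi$ of degree $t$. Then

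$$\big|\mathbb E_{\nu_v^\rho}\chi-\mathbb E_\gamma\chi\big|\le\sqrt2\sum_{t\ge2M}|\langle\chi_t,H_t^v\rangle|.$$

Since $\langle H_t^v,H_t^{v'}\rangle=(v\cdot v')^t$, the operator $\mathbb E_v[H_t^v\otimes H_t^v]$ has squared Hilbert–Schmidt norm

$$b_t=\mathbb E(v\cdot v')^{2t}=\prod_{i=0}^{t-1}\frac{2i+1}{m+2i},$$

where $v'$ is an independent copy of $v$. Hence $\mathbb E_v\langle\chi_t,H_t^v\rangle^2\le\|\chi_t\|^2b_t^{1/2}$.

The sequence $b_t$ decreases, and $b_t\lesssim t^{-6}$ for $m\ge13$. By Cauchy–Schwarz and $\sum_t\|\chi_t\|^2\le1$,

$$\mathbb E_v\big|\mathbb E_{\nu_v^\rho}\chi-\mathbb E_\gamma\chi\big|\lesssim\Big(\sum_{t\ge2M}b_t^{1/2}\Big)^{1/2}\le b_{2M}^{1/8}\Big(\sum_{t\ge1}b_t^{1/4}\Big)^{1/2}\lesssim(4M/m)^{M/4}.$$

As $\rho\to1$, $\nu_v^\rho$ converges weakly to $\nu_v$. Since $\chi$ is bounded and continuous, Fatou's lemma completes the proof. ∎

## E Proof of Theorem 2.7

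Set $n=k+1$, $\eta=1$, $\zeta=\varepsilon/20$ and $\lambda=\zeta^{-2}$. Let $M$ be the largest odd integer not exceeding $(10\varepsilon)^{-4}$, and let $v$ be uniform on the unit sphere of $\mathbb R^n$. The frequency is $\xi=\lambda x$, with $x\sim\nu_v$ under $\mu_v^+$ and $x\sim\gamma$ under $\mu^-$. We check the three assumptions of Proposition 2.5.

**Close case:** Let $\mu_1$ be the part of $\mu_v^+$ on which $y=0$. It is supported on $v^\perp$ and has $\sigma=\lambda\sqrt k$, so $8\sigma\le s$. By (Q3), its weight is $p\ge M^{-1/2}$. Proposition 2.3 gives

$$\mathbb E\langle\psi^+,g\rangle\ge\tfrac{\sqrt2}\pi M^{-1/4}\ge4.5\varepsilon.$$

Both $|K_1(h)|$ and $|K_2(h)|$ are at most $\exp(-\lambda^2|P_{v^\perp}h|^2/2)$, so the variance is at most $2(1+2\lambda^2)^{-k/2}$. By Chebyshev's inequality, $\langle\psi^+,g\rangle>4\varepsilon$ with probability at least $0.95$ for large $k$. Together with the surface area bound, this gives assumption 1 with $c_\ell=\frac12-2\varepsilon$.

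**Far case:** Here $K^-(h)=\exp(-\lambda^2|h|^2/2)$. For every $k$-dimensional $F$,

$$\mathbb EK^-(X-X_F)=(1+2\lambda^2)^{-1/2}\le\zeta^2,\qquad\mathbb EK^-(X-Y)^2=(1+4\lambda^2)^{-n/2}.$$

Also $\mathbb E|\xi|^2=\lambda^2n\lesssim k^2$, and $\zeta\ge k^{-1/2}$ for large $k$. Proposition 2.4 with $T=k$ gives $\mathrm{cor}_k(\psi^-)<2\varepsilon$ with probability at least $0.9$.

**Kernels:** Proposition 2.6 with $\chi(x)=\cos(\lambda x\cdot h)$ gives $\tau\lesssim(4M/n)^{M/4}$.

The distribution $\mu^-$ does not depend on $v$, so adaptive testers need $N\gtrsim(n/(4M))^{M/16}$ queries. Finally, $n/(4M)\ge2k\varepsilon^4$ and $M\asymp\varepsilon^{-4}$. ∎

## F Proof of Theorem 2.8

**Parameters:** Set $n=k+1$, $\ell=\log(1/\delta)$, $\eta=\delta/20$, $\zeta=1/2000$ and $\lambda=\zeta^{-2}$. By (Q1), there is $R\asymp\sqrt\ell$ such that $Q_M([-R,R])\ge1-\eta^2$ for all $M$. By (Q2), this interval contains at most $C_1\sqrt{M\ell}$ nodes, for a universal $C_1\ge1$. Choose

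$$j=\Big\lfloor\frac{\log k}{20\log\log k}\Big\rfloor,\qquad M=\Big\lfloor\frac{j^2}{C_1^2\ell}\Big\rfloor,\qquad m=j^4,\qquad\Lambda=k^{1/5}.$$

Then $[-R,R]$ contains at most $j$ nodes. If the constant in the assumption on $\delta$ is small enough, then $M>j\ge\ell$ and $\eta\ge1/k$.

Let $V(x)\in\mathbb R^d$ list the orthonormal Hermite polynomials on $\mathbb R^m$ of degree at most $j$. Their number satisfies $d\le(m+1)^j\le j^{5j}\le k^{1/4}$. The frequency is

$$\xi=(\Lambda z_0V(x),\ \lambda z)\in\mathbb R^d\times\mathbb R^{n-d},$$

where $z_0\sim\mathcal N(0,1)$, $z\sim\mathcal N(0,I_{n-d})$ and $x$ are independent. We take $x\sim\nu_v$ under $\mu_v^+$, with $v$ uniform on the sphere of $\mathbb R^m$. We take $x\sim\mathcal N(0,I_m)$ under $\mu^-$. In both cases the kernel at $h=(h_1,h_2)$ is

$$K(h)=e^{-\lambda^2|h_2|^2/2}\ \mathbb E_x\exp\big(-\Lambda^2(h_1\cdot V(x))^2/2\big).\tag{4}$$

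The polynomial $|V|^2$ has degree $2j<2M$, so it has mean $d$ in both cases. Thus $\mathbb E|\xi|^2=\Lambda^2d+\lambda^2(n-d)\le2\lambda^2k$.

**Close case:** Consider $\prod_y(v\cdot x-y)$, where the product runs over the nodes in $[-R,R]$. This is a non-zero polynomial of degree at most $j$, so it equals $w\cdot V(x)$ for some $w\ne0$. Under $\nu_v$, the event $|v\cdot x|\le R$ has probability $p\ge1-\eta^2$. On this event, $\xi$ lies in the $k$-dimensional subspace $(w,0)^\perp$.

Conditionally on the event, $\sigma^2\le2\lambda^2k/p\le4\lambda^2k$. Proposition 2.3 now gives assumption 1 of Proposition 2.5, with $c_\ell=20\eta=\delta$ and any $s\ge16\lambda\sqrt k$.

**Far case:** Let $F=u^\perp$ for a unit vector $u=(u_1,u_2)$. Then $X-X_F\sim\mathcal N(0,2uu^\top)$, and (4) gives

$$\mathbb EK^-(X-X_F)=\mathbb E_x\big(1+2\Lambda^2q(x)^2+2\lambda^2|u_2|^2\big)^{-1/2},\qquad q=u_1\cdot V.\tag{5}$$

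If $|u_2|^2\ge1/2$, this is at most $1/\lambda=\zeta^2$.

Otherwise $\|q\|^2=|u_1|^2\ge1/2$. The inequality of Carbery & Wright (2001) states that a non-zero polynomial of degree at most $j$ in Gaussian variables satisfies $\mathbb P(|q|\le t\|q\|)\le Cjt^{1/j}$. For $t=k^{-1/10}$ we have $t^{1/j}\le(\log k)^{-2}$, so this probability is at most $C/\log k$. Outside that event, the integrand in (5) is at most $1/(\Lambda t)=k^{-1/10}$. Hence (5) is again at most $\zeta^2$ for large $k$.

By (4), we also have $\mathbb EK^-(X-Y)^2\le(1+4\lambda^2)^{-(n-d)/2}\le2^{-k}$. Proposition 2.4 with $T=k$ gives $\mathrm{cor}_k(\psi^-)<0.02$ with probability at least $0.9$. This is assumption 2 with $c_u=0.49$.

**Kernels:** The integrand in (4) is a continuous function of $x$ with values in $[0,1]$. Proposition 2.6 gives $\tau\lesssim(4M/m)^{M/4}\le j^{-M/4}$.

Since $\mu^-$ does not depend on $v$, every adaptive tester satisfies

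$$\log N\ge\frac M{16}\log j-\ell-C\gtrsim M\log j\gtrsim\frac{(\log k)^2}{\ell\,\log\log k}.\qquad∎$$

## G Proof of Theorem 2.10

**Parameters:** Set $n=2k$, $\eta=\zeta=1/2000$, $\kappa=\eta^2/7$ and $B=2/(\kappa\zeta^2)$. Write $m_0=\min(k,s)$ and $m_1=\max(k,s)$, and put

$$j=\Big\lfloor\frac{m_0}{8\sqrt B}\Big\rfloor,\qquad a=\frac{s^2}{64k},\qquad b=\frac{Bj^2}k.$$

Note that $b/a\le(m_0/s)^2\le1$.

**Matching moments:** We interpolate at squares, as in the dual polynomial for OR of Špalek (2008). Take the $j$ nodes $t_0=\kappa$ and $t_i=i^2$ for $1\le i<j$. Lagrange interpolation gives weights $L_i$ such that $q(0)=\sum_iL_iq(t_i)$ for every polynomial $q$ of degree below $j$. We have $L_0>0$. For $i\ge1$,

$$|L_i|=\frac\kappa{i^2-\kappa}\prod_{\substack{1\le l<j\\ l\ne i}}\frac{l^2}{|l^2-i^2|}=\frac\kappa{i^2-\kappa}\cdot\frac{2\,((j-1)!)^2}{(j-1-i)!\,(j-1+i)!}\le\frac{4\kappa}{i^2}.$$

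Therefore the measures $\delta_0+\sum_{L_i<0}|L_i|\delta_{t_i}$ and $\sum_{L_i>0}L_i\delta_{t_i}$ have the same moments of degree below $j$. Their common mass is at most $1+7\kappa$.

We normalize them and divide the nodes by $2j^2$. This gives distributions $\pi^+,\pi^-$ on $[0,\frac12]$ with the same moments of degree below $j$, and

$$\pi^+(\{0\})\ge1-\eta^2,\qquad\pi^-\big([\kappa/(2j^2),\tfrac12]\big)=1.$$

The hidden parameter is a uniformly random $k$-dimensional subspace $U\subset\mathbb R^{2k}$. To sample from $\mu_U^\pm$, draw $\theta\sim\pi^\pm$ and then

$$\xi\sim\mathcal N\big(0,\ (a-b\theta)P_U+b\theta P_{U^\perp}\big).$$

Let $K_\theta$ be the kernel of this Gaussian. We have $a-b\theta\ge a/2\ge b\theta$ and $\mathbb E|\xi|^2=ak=s^2/64$.

**Close case:** The component $\theta=0$ is supported on $U$ and has $8\sigma=s$. Proposition 2.3 gives assumption 1 of Proposition 2.5 with $c_\ell=20\eta=0.01$.

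**Far case:** We apply Proposition 2.4 with $T=k+s$, for each fixed $U$. Under $\pi^-$, the covariance of $\xi$ given $\theta$ is at least $\frac{B\kappa}{2k}I$. For every $k$-dimensional $F$, this gives

$$\mathbb EK_U^-(X-X_F)\le(1+B\kappa/k)^{-k/2}\le2/(B\kappa)=\zeta^2,$$

which is (a). The sum of the $T^6$ largest eigenvalues is a convex function of the operator. It therefore suffices to check (b) for each $K_\theta$.

*Case $s>k$.* Here $a\ge T/128$. So $T^3\sqrt{\mathbb EK_\theta(X-Y)^2}\le T^3(1+2a)^{-k/4}$, which is at most $\eta^2\zeta^2$ for large $k$.

*Case $s\le k$.* In coordinates adapted to $U$, the operator is a tensor product of one-dimensional operators of trace one. Its eigenvalues thus form a product probability distribution on multi-indices.

The $k$ factors belonging to $U$ are identical. Their top eigenvalue $\lambda_*$ is at most their Hilbert–Schmidt norm, which is at most $(1+2a)^{-1/4}$. For a multi-index, let $r$ count the factors among these $k$ in which it does not select the top eigenvalue. Under the product distribution, $r$ is binomial with mean

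$$k(1-\lambda_*)\gtrsim k\min(a,1)\gtrsim s.$$

By permutation symmetry, a multi-index with count $r$ has eigenvalue at most $1/\binom kr$. Its eigenvalue is also at most $2^{-r}$, because in each factor all eigenvalues other than the top one are at most $1/2$. So every multi-index with $r\ge7$ has eigenvalue $O(k^{-7})$. Since $T\le2k$, the $T^6$ largest eigenvalues sum to at most $\mathbb P(r<7)+O(1/k)$. This is at most $\eta^2\zeta^2$ for large $s$ and $k$.

In both cases we obtain assumption 2 with $c_u=0.49$.

**Kernels:** Fix $h\ne0$. Put $t=|h|^2/2$ and $w=|P_Uh|^2/|h|^2$, so that $w\sim\mathrm{Beta}(k/2,k/2)$. Then

$$K_\theta(h)=\exp\big(-t(aw+b\theta(1-2w))\big)\le e^{-taw/2}.$$

We expand in $\theta$ around $1/4$ up to degree $j-1$. On $[0,\frac12]$, the remainder is at most

$$\frac{(tb|1-2w|/4)^j}{j!}\,e^{-taw/2}\le\Big(\frac{b\,|1-2w|}{2aw}\Big)^j,$$

where we used $u^je^{-u}\le j!$ with $u=taw/2$. The Taylor polynomial has the same mean under $\pi^+$ and $\pi^-$. Since $2j\le k/4$, the Beta moments satisfy

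$$\mathbb E(1-2w)^{2j}=\prod_{i=0}^{j-1}\frac{2i+1}{k+1+2i}\le\Big(\frac{2j}k\Big)^j,\qquad\mathbb Ew^{-2j}=\prod_{i=1}^{2j}\frac{k-i}{k/2-i}\le3^{2j}.$$

By Cauchy–Schwarz,

$$\mathbb E_U|K_U^+(h)-K_U^-(h)|\le2\Big(\frac{b^2}{a^2}\cdot\frac{9j}{2k}\Big)^{j/2}\le2\Big(\frac{m_0}s\cdot\frac{m_0}{4k}\Big)^{j/2}=2\Big(\frac{m_0}{4m_1}\Big)^{j/2}.$$

Proposition 2.5 shows that non-adaptive testers need $N\gtrsim(4m_1/m_0)^{j/8}$ queries. The theorem follows from $j\asymp m_0$ and

$$\binom{k+s}k\le\Big(\frac{2em_1}{m_0}\Big)^{m_0}\le\Big(\frac{4m_1}{m_0}\Big)^{2m_0}.\qquad∎$$
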